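# How far can the conditional moment bound be relaxed in testing treatment-effect homogeneity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax testing of a constant conditional mean treatment effect when the conditional $p$-th outcome moment, $1<p\le2$, is bounded in $L^\kappa$ instead of uniformly. The model has a known uniform covariate on $[0,1]$, fixed overlap, bounded conditional means, Hölder nuisance functions of order at most one, and a Hölder effect of order $\gamma\in[1/4,1]$. All rates are up to logarithms. For $\kappa\ge2$, the rates known under the uniform bound persist. With a supplied propensity, we determine the exponent for every $1\le\kappa<2$ and show that it is always smaller. The same exponent holds with an unknown propensity under an explicit smoothness condition. In these two cases, a bound on $\mathbb EY^2$ alone gives the rate $n^{-3\gamma/(6\gamma+2)}$ in place of the classical $n^{-2\gamma/(4\gamma+1)}$. For $\kappa<2$ and rougher nuisance functions we give nonmatching bounds, including an additional loss caused by confounding.

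## 1 Introduction

This paper identifies the integrability of conditional outcome moments that is needed to retain the minimax rates for testing treatment-effect homogeneity. The source paper [S] finds those rates when $\mathbb E(|Y|^p\mid X,A)$ is uniformly bounded. That assumption prevents any small subpopulation from carrying a large share of the outcome tails. We bound the conditional moment in $L^\kappa$, so that $\kappa=\infty$ is the model of [S] and $\kappa=1$ is an ordinary marginal moment condition.

The threshold is $\kappa=2$. Up to logarithms, square integrability suffices for every rate in [S]. For $\kappa<2$ the supplied-propensity rate is polynomially slower at every admissible parameter value, and we find its exponent. The same exponent governs the unknown-propensity experiment on an explicit region, which contains all parameters where [S] attains its supplied-propensity rate.

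Two kinds of alternatives determine the new exponent. One is a single bump carried by outcomes too rare to be sampled. The other is spread over almost the whole interval, and determines the rate whenever $p=2$. It is concealed by a few cells that have large moments and no treatment effect. We construct these cells by telescoping through a geometric sequence of outcome magnitudes. The matching test learns a bounded direction from one sample and evaluates it on a second sample with a higher clipping level.

Sections 2 and 3 give related work and the model. Section 4 states the rates, Section 5 specifies the test, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

The closest work is [S], whose model and error criterion we adopt. Our test borrows its resolution-dependent clipping of propensity corrections, which builds on the higher-order estimators of Robins et al. (2008). Our confounding example borrows its sine–cosine frame. Homogeneity testing goes back at least to Crump et al. (2008). Learning a direction on one sample and testing it on another is also the approach of Dhawan et al., discussed in [S, Section 2].

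The exponent $2\gamma/(4\gamma+1)$ is due to Ingster (1993). Guerre and Lavergne (2002) obtain it for regression specification tests under uniform moment conditions on the errors. For estimation, Li and Neykov (2026) show that an unconditional variance bound can invalidate a minimax rate, by concentrating the variance on a short interval. Our single-bump example combines such concentration with the rare-outcome argument of Bahadur and Savage (1956) and Devroye et al. (2016).

The spread-out alternative has antecedents in distribution testing. Two-sample testing on $M$ symbols requires $M^{2/3}$ observations because frequent symbols conceal rare ones (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). The same power appears here at $p=2$, $\kappa=1$. Unsampled outcomes also enlarge the effective null, as in tolerant testing (Canonne et al., 2022). Building priors from signed measures that match polynomial moments follows Lepski et al. (1999); see Aronow and Lopatto (2026) for a recent regression example. To our knowledge, the exponents below and the telescoping construction are new.

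## 3 Setup and assumptions

We observe $n$ independent records $(X,A,Y)$ with $A\in\{0,1\}$. Write
$$e(x)=P(A=1\mid X=x),\qquad \mathbb E(Y\mid X,A)=m_0(X)+A\tau(X).$$
A public tuple $v=(p,\alpha,\beta,\gamma)$ is admissible if $1<p\le2$, $0<\alpha,\beta\le1$ and $1/4\le\gamma\le1$.

**Assumption 1 (Design and conditional means).** The covariate is uniform on $[0,1]$, and $1/4\le e\le3/4$. The functions $e,m_0,\tau$ have Hölder constants at most 20, of orders $\alpha,\beta,\gamma$ respectively. Moreover $\|m_0\|_\infty,\|\tau\|_\infty\le1/2$.

**Assumption 2 (Integrated conditional moment).** For a public $\kappa\in[1,\infty]$,
$$\|V\|_{L^\kappa[0,1]}\le10,\qquad V(x)=\max_a\mathbb E(|Y|^p\mid X=x,A=a).$$

Overlap gives $\mathbb E|Y|^p\le\|V\|_1\le4\mathbb E|Y|^p$. The value 10 has no effect on the exponents below.

**Definition 1 (Critical radii).** Let $d(P)=\|\tau-\int\tau\|_2$. Over the laws satisfying Assumptions 1 and 2, $r_n(v,\kappa)$ is the infimum of the $r$ for which some randomized test has size at most $1/10$ on $\{d=0\}$ and type-II error at most $1/10$ on $\{d\ge r\}$. The radius $r_n^e(v,\kappa)$ is defined in the same way for tests that also receive $e$.

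Put $q=(p-1)/p$, $t=(2-p)/(p-1)$ and $S=\alpha+\beta$. Theorems 4 and 6 of [S] state that
$$r_n(v,\infty)\asymp n^{-\min\{E_0,E_4\}},\qquad r^e_n(v,\infty)\asymp n^{-E_0},\tag{1}$$
where
$$E_0=\frac{2\gamma q}{2\gamma+q},\qquad E_4=\frac{2S}{1+2\alpha+\beta/q+S/(2\gamma)}.$$
Here $E_0\le E_4$ exactly when $F(p):=\alpha t+S/E_0\ge1$. Since $\gamma\ge1/4$ and $q\le1/2$,
$$E_0\le\gamma,\qquad E_4\,(1/S+1/\gamma)\le2.\tag{2}$$

Throughout, $n$ is large and $L=\log n$. Constants in $\lesssim$ depend only on $(v,\kappa)$. The symbol $\lessapprox$ also allows a factor $L^C$, with $C$ depending only on $(v,\kappa)$.

## 4 Separation rates and the cost of unevenly spread tails

**Definition 2 (Exponents).** For $1\le\kappa\le2$, let
$$\omega=\frac{p+1-\kappa}{2p-\kappa},\qquad E_{\rm d}=\frac{\gamma q}{\gamma+\omega q},\qquad E_{\rm s}=\frac{q(\gamma+1/2)}{\gamma+q+1/(p\kappa)},$$
$$E_*=\min\{E_{\rm d},E_{\rm s}\},\qquad G=\frac{2S}{1-\alpha t+S/E_*},\qquad F_*=\alpha t+\frac S{E_*}.$$
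For $\kappa>2$, use the values at $\kappa=2$.

**Theorem 1 (Supplied-propensity frontier).** For every admissible $v$ and every $\kappa\in[1,\infty]$,
$$L^{-4}n^{-E_*}\lesssim r^e_n(v,\kappa)\lessapprox n^{-E_*}.$$
Moreover, $E_*=E_0$ if $\kappa\ge2$, and $E_*<E_0$ if $\kappa<2$.

**Theorem 2 (Unknown propensity).** For every admissible $v$ and every $\kappa\in[1,\infty]$,
$$L^{-4}n^{-\min\{E_*,E_4\}}\lesssim r_n(v,\kappa)\lessapprox n^{-\min\{E_*,G\}}.$$
The two exponents agree in the following cases.

- **(Square integrability.)** If $\kappa\ge2$, both equal $\min\{E_0,E_4\}$.
- **(Preserved frontier.)** If $F_*\ge1$, both equal $E_*$. This includes every tuple with $F(p)\ge1$.

For $\kappa\le2$, the spread-out exponent $E_{\rm d}$ determines $E_*$ exactly when $\gamma(2-\kappa)^2\le\kappa q(p+1-\kappa)$. Under a marginal moment bound this condition is $\gamma\le p-1$. Some values of $E_*$ follow.

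| $(p,\gamma)$ | $\kappa=1$ | $\kappa=3/2$ | $\kappa\ge2$ |
|---|---|---|---|
| $(2,\gamma)$ | $3\gamma/(6\gamma+2)$ | $5\gamma/(10\gamma+3)$ | $2\gamma/(4\gamma+1)$ |
| $(3/2,1)$ | $1/4$ | $3/11$ | $2/7$ |

One might expect the exponent $\min\{E_*,E_4\}$ in all remaining cases. The next result rules this out.

**Proposition 1 (An additional confounding loss).** Let $v$ be admissible, let $1\le\kappa<2$, and put
$$E_{\rm c}=\frac{(6-\kappa)S}{2+4\alpha+(4-\kappa)\beta/q+(3-\kappa)S/\gamma}.$$
If $S<E_{\rm c}<E_4$, then $r_n(v,\kappa)\gtrsim L^{-1}n^{-E_{\rm c}}$.

For example, $v=(2,1/30,3/10,1)$ and $\kappa=1$ give $S=1/3$ and $E_{\rm c}=25/69$, whereas $E_4=4/11$ and $E_*=3/8$.

## 5 A test from the original records

The classes are nested in $\kappa$, so it suffices to treat $\kappa\le2$. Put
$$\vartheta=1-\omega=\frac{p-1}{2p-\kappa}\in(0,1/2],\qquad\text{so that}\quad 1-\kappa\vartheta=p(1-2\vartheta).\tag{3}$$
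Let $\ell_T$ denote clipping to $[-T,T]$.

**Algorithm 1 (Bounded-direction test).** Set $r=n^{-\min\{E_*,G\}}$, $n_*=r^{-1/E_*}\le n$ and $\Lambda=L^{C_0}$, where $C_0$ is sufficiently large.

1. Split off eight samples with independent Poisson sizes of mean $m=n/16$. Accept if these sizes sum to more than $n$. For a dyadic interval $I$, let $\mathbb P_{i,I}[f]$ be $(m|I|)^{-1}$ times the sum of $f$ over the records of sample $i$ with $X\in I$. Let $\hat e_{i,R}(x)=\mathbb P_{i,I}[A]$, where $I\ni x$ has length $1/R$.

2. Take a power of two $R_0\in[2n,4n)$ and put $R_j=2^jR_0$. Let $K=R_J$ be the first of these that is at least $r^{-1/S}$. For $T>0$ put $T_j=TR_j^{-\alpha/(p-1)}$ and
$$\hat B_T(I)=\mathbb P_{1,I}\Big[(A-\hat e_{2,R_0}(X))\ell_T(Y)-\sum_{j=1}^J(\hat e_{2,R_j}-\hat e_{2,R_{j-1}})(X)\,\ell_{T_j}(Y)\Big],$$
$$\hat W(I)=\mathbb P_{3,I}\big[A(1-\hat e_{4,K}(X))\big].$$

3. For each power of two $M\le r^{-1/\gamma}$, divide $[0,1]$ into $M$ equal cells. If cell $c$ has halves $I_-,I_+$, set
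$$Z_c(T)=\hat W(I_+)\hat B_T(I_-)-\hat W(I_-)\hat B_T(I_+).$$
Define $Z'_c(T)$ in the same way from samples 5 to 8.

4. For each such $M$, set
$$s=\max\{1,r^2M^{1+2\gamma}\},\quad N=s^{1-\kappa\vartheta},\quad\sigma=\Lambda r\sqrt M\,N^{-1/(2p)},\quad T=\frac{n_*\sigma}M,$$
$$\mathcal T_M=\sum_c\tanh\Big(\frac{Z_c(T)}\sigma\Big)\frac{Z'_c(N^{1/p}T)}\sigma .$$
Reject if $\mathcal T_M>\Lambda N^{1/p}$ for some $M$.

When $e$ is supplied, use instead $r=n^{-E_*}$, $\hat B_T(I)=\mathbb P_{1,I}[(A-e(X))\ell_T(Y)]$ and $\hat W(I)=|I|^{-1}\int_Ie(1-e)$.

Cross-multiplication in step 3 cancels the unknown constant effect. It also makes the target of each score at most of order $M^{-\gamma}$, however rough the propensity is. The hyperbolic tangent limits the influence of cells with large moments.

## 6 Discussion and extensions

The loss in Theorem 1 does not require confounding. Its witnesses have $e\equiv1/2$, identically zero control outcomes, and a zero effect under the null. The treated records therefore give the same lower bound for testing whether an ordinary regression function vanishes. In particular, a bound on the unconditional variance does not yield Ingster's rate for any $\gamma\in[1/4,1]$.

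### 6.1 Limitations and future work

We do not determine the logarithmic factors, and the test uses $(v,\kappa)$. The unknown-propensity exponent remains open when $\kappa<2$ and $F_*<1$. There Theorem 2 and Proposition 1 give only bounds.

# Appendices

## A Bias, variance, and attainment

We analyze the test with eight independent Poisson samples. The event that they require more than $n$ records has probability $o(1)$. For a cell $c$ at rank $M$, put $V_c=1+M\int_cV$. Jensen's inequality gives $\sum_cV_c^\kappa\lesssim M$ and $\sum_cV_c\lesssim M$. No power of $L$ hidden in $\lessapprox$ in this appendix depends on $C_0$.

**Lemma 1 (Cell scores).** There are numbers $\theta_c=\theta_{M,c}$, all zero under the null, such that
$$|\theta_c|\lesssim M^{-\gamma},\qquad d(P)^2\lesssim r^2+\sum_M\frac1M\sum_c\theta_{M,c}^2.\tag{4}$$
For each $M$ and any $T$ with $T^{1-p}\le r$, the $Z_c(T)$ are independent over $c$, and
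$$|\mathbb EZ_c(T)-\theta_c|\lessapprox r+V_cT^{1-p},\qquad
\operatorname{Var}Z_c(T)\lessapprox\frac{MV_cT^{2-p}}{n_*}+(V_cT^{1-p})^2.\tag{5}$$

*Proof.* We first treat an unknown propensity. By (2), $M\le n$. Hence all histograms refine the half-cells, and Poisson sampling gives independence.

1. *Means.* Let $\Pi_R$ average over cells of length $1/R$. Put $e_K=\Pi_Ke$ and $w=e(1-e_K)\in[1/16,9/16]$. Let $W(I)$ be the average of $w$ on $I$, and $\tau(I)$ the $w$-weighted average of $\tau$ on $I$. Then $\mathbb E\hat W(I)=W(I)$.

   Without clipping, the mean of $\hat B_T(I)$ telescopes to the average of $w\tau+(e-e_K)m_0$. The second term has the same average as $(e-e_K)(m_0-\Pi_Km_0)$, which is $O(K^{-S})=O(r)$. Now use $|y-\ell_T(y)|\le|y|^pT^{1-p}$ and $|\Pi_{R_j}e-\Pi_{R_{j-1}}e|\lesssim R_j^{-\alpha}$. Each of the $O(L)$ clippings changes the mean by $O(V_cT^{1-p})$. This proves the bias bound with
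$$\theta_c=W(I_-)W(I_+)\{\tau(I_-)-\tau(I_+)\}.$$

2. *Energy.* Hölder continuity gives the first part of (4). The weighted dyadic averages of $\tau$ form a martingale in $L^2(w\,dx)$. Its increment from rank $M$ to rank $2M$ has squared norm $\lesssim M^{-1}\sum_c\theta_c^2$. The remainder after the last rank is $O(r)$. Orthogonality gives the second part of (4).

3. *Variances.* Let $\bar f(x)=\mathbb E(f\mid X=x)$ and $R\ge R_0$. The Poisson variance formula gives
$$\mathbb E\hat e_{2,R}(x)^2\lesssim\frac Rn,\qquad\operatorname{Var}\int_I\bar f\,\hat e_{2,R}\le\frac1m\int_I\bar f^{\,2}.$$
Conditioning on sample 2 then yields
$$\operatorname{Var}\mathbb P_{1,I}[f\,\hat e_{2,R}(X)]\lesssim\frac{MR}{n^2}\,\mathbb E(f^2\mid X\in I).$$
Since $\ell_T(y)^2\le|y|^pT^{2-p}$, the $j$-th correction has variance $\lesssim MV_cT^{2-p}R_j^{1-\alpha t}/n^2$. The inequality $r\ge n^{-G}$ says that $r^{-(1-\alpha t)/S}\le n^2/n_*$. Together with $n_*\le n$, it gives $R_j^{1-\alpha t}\lesssim n^2/n_*$ for all $j\le J$. The first term of $\hat B_T(I)$ has variance $\lesssim MV_cT^{2-p}/n$. Therefore
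$$\operatorname{Var}\hat B_T(I)\lessapprox MV_cT^{2-p}/n_*.$$

   Likewise $\operatorname{Var}\hat W(I)\lesssim MK/n^2$. This is $O(1)$ by (2) and $G\le E_4$. It is also $O(MT^{2-p}/n_*)$. That is immediate if $K=R_0$, because $T\ge1$, and otherwise follows from $K^{\alpha t}\lesssim r^{-t}\le T^{2-p}$. Finally, independence gives
$$\operatorname{Var}(\hat W\hat B)=\mathbb E\hat W^2\operatorname{Var}\hat B+(\mathbb E\hat B)^2\operatorname{Var}\hat W,$$
and $|\mathbb E\hat B|\lessapprox1+V_cT^{1-p}$. This proves (5).

With a supplied propensity, take $w=e(1-e)$. There are then no corrections, $\hat W$ is deterministic and $n_*=n$, so the same steps apply. ∎

**Lemma 2 (Tuning).** The quantities in step 4 of Algorithm 1 satisfy $1\le N\le s\le M$, $T^{1-p}\le r$, and
$$T^{1-p}/\sigma\le\Lambda^{-1}(N/M)^{1/\kappa}.\tag{6}$$

*Proof.* The first claim follows from $M\le r^{-1/\gamma}$ and (3). Put $\sigma_0=\sigma/\Lambda$. Since $T^{1-p}/\sigma=(M/n_*)^{p-1}\sigma^{-p}$, inequality (6) follows from
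$$\sigma_0^p\ge(M/n_*)^{p-1}(M/N)^{1/\kappa}.\tag{7}$$
Regard $M$ as real, and put $M_1=r^{-1/(\gamma+1/2)}$ and $M_2=r^{-1/\gamma}$.

For $M\le M_1$ we have $N=1$, and (7) reads $r\ge n_*^{-q}M^{q+1/(p\kappa)-1/2}$. The right side increases with $M$. At $M_1$ the inequality is equivalent to $r\ge n_*^{-E_{\rm s}}$, which holds.

At $M_2$ we have $s=M$, $\sigma_0=rM^\vartheta$ and $(M/N)^{1/\kappa}=M^\vartheta$. There (7) reads $r\ge(M^\omega/n_*)^q$. This is equivalent to $r\ge n_*^{-E_{\rm d}}$, which also holds. On $[M_1,M_2]$ both sides of (7) are constant multiples of powers of $M$, so (7) holds throughout.

Lastly, $T^{1-p}\le\sigma_0(N/M)^{1/\kappa}=r(s/M)^{1/\kappa-1/2}\le r$. ∎

**Lemma 3 (Size and power).** For large enough $C_0$, Algorithm 1 has size $o(1)$, and type-II error $o(1)$ uniformly on $\{d(P)\ge\Lambda^4r\}$.

*Proof.* Fix $M$ and put
$$x_c=\frac{\theta_c}\sigma,\quad\lambda_c=\frac{V_cT^{1-p}}\sigma,\quad b_c=\min\{1,\lambda_c\},\quad z=\frac r\sigma,\quad h=N^{1/(2p)}=s^{1/2-\vartheta}.$$
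Let $D=\sum_c\lambda_c|x_c|$. Vector norms below are unnormalized. Lemma 2 and $\kappa\le2$ give
$$\|\lambda\|_\kappa\lesssim\frac{N^{1/\kappa}}\Lambda,\qquad\sum_cb_c\lambda_c\le\sum_c\lambda_c^\kappa\lesssim N,\qquad z\sum_c\lambda_c\lesssim Mz^2=\frac{h^2}{\Lambda^2}.\tag{8}$$

1. *One cell.* Write $g_c=\tanh(Z_c(T)/\sigma)$ and $U_c=Z'_c(N^{1/p}T)/\sigma$. By (5), $Z_c(T)/\sigma$ has bias $\lessapprox z+\lambda_c$ and variance $\lessapprox\lambda_c+\lambda_c^2$. Since $\tanh$ and its first two derivatives are bounded,
$$|\mathbb Eg_c-\tanh x_c|\lessapprox z+b_c,\qquad\operatorname{Var}g_c\lessapprox b_c,\qquad\mathbb Eg_c^2\lessapprox|x_c|+z+b_c.$$
Also $\lambda_c\lesssim N$, so $(N^{-q}\lambda_c)^2\lesssim N^{2/p-1}\lambda_c$. Hence (5) gives
$$|\mathbb EU_c-x_c|\lessapprox z+N^{-q}\lambda_c,\qquad\operatorname{Var}U_c\lessapprox N^{2/p-1}\lambda_c.$$

2. *Summation.* Put $\Theta=\sum_cx_c\tanh x_c$. Independence and (8) give
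$$\begin{aligned}|\mathbb E\mathcal T_M-\Theta|&\lessapprox\sum_c\big\{|x_c|(z+b_c)+(|x_c|+z+b_c)(z+N^{-q}\lambda_c)\big\}\\&\lesssim D+\Lambda^{-1}h\|x\|_2+h^2.\end{aligned}$$
Using also $N^{2/p-1}\le h^2$,
$$\begin{aligned}\operatorname{Var}\mathcal T_M&=\sum_c\big\{\mathbb Eg_c^2\operatorname{Var}U_c+(\mathbb EU_c)^2\operatorname{Var}g_c\big\}\\&\lessapprox N^{2/p-1}\sum_c\lambda_c(|x_c|+z+b_c)+\sum_cb_c(x_c^2+z^2)\\&\lesssim h^2D+h^4+\|b\|_\infty\|x\|_2^2.\end{aligned}$$
Consequently
$$\{\mathbb E(\mathcal T_M-\Theta)^2\}^{1/2}\lessapprox D+\big(\Lambda^{-1}h+\|b\|_\infty^{1/2}\big)\|x\|_2+h^2.\tag{9}$$

3. *Size.* Under the null $x=0$, and the rejection threshold is $\Lambda h^2$. Chebyshev's inequality and a union bound over $O(L)$ ranks give size $\lessapprox\Lambda^{-2}$.

4. *Power.* By (4), some rank has $M^{-1}\sum_c\theta_c^2\ge\Lambda^6r^2$. At that rank $\|x\|_2\ge\Lambda^2h$. Moreover $\|x\|_\infty\lesssim\|x\|_2/\sqrt s$. This is trivial if $s=1$, and otherwise follows from $|\theta_c|\lesssim M^{-\gamma}=r\sqrt{M/s}$. With $H=\min\{\|x\|_2,\sqrt s\}\ge h$, we obtain
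$$\Theta\gtrsim\frac{\|x\|_2^2}{\max\{1,\|x\|_\infty\}}\gtrsim H\|x\|_2\ge\Lambda^2h^2.$$
Hölder's inequality gives
$$D\le\|\lambda\|_\kappa\|x\|_2^{2-2/\kappa}\|x\|_\infty^{2/\kappa-1}\lesssim\Lambda^{-1}N^{1/\kappa}s^{1/2-1/\kappa}\|x\|_2=\Lambda^{-1}h\|x\|_2.$$
Finally $\|b\|_\infty\lesssim\min\{1,s/\Lambda\}\le H^2/\Lambda$. Thus the right side of (9) is $\lesssim\Lambda^{-1/2}\Theta$, and Chebyshev's inequality proves the claim. ∎

## B Full-record lower bounds

We use the standard two-prior argument. Suppose two priors give probability $1-o(1)$ to the null class and to the class separated by $\Delta$, respectively. If their $n$-record mixtures have total variation distance $o(1)$, then the critical radius is at least $\Delta$ for large $n$.

### B.1 Rare marks and a single bump

In B.1 and B.2, $e\equiv1/2$ and control outcomes are zero. Only the treated outcome kernel varies, so both experiments are covered.

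Divide $[0,1]$ into $M$ equal cells and put $\varphi(x)=\sin(2\pi Mx)$. With $\delta_y$ denoting a point mass, define the signed kernels
$$U_T=\frac{\delta_T+\delta_{-T}-2\delta_0}{2T},\qquad O_T(x)=\varphi(x)\frac{\delta_T-\delta_{-T}}{2T}.$$
For $|\xi|\le1$, the kernel $U_T+\xi O_T$ has total mass zero and is nonnegative away from zero. Its variation norm is $2/T$, its mean is $\xi\varphi$, and its absolute $p$-th moment is $T^{p-1}$. A function equal to $\Delta\varphi$, $-\Delta\varphi$ or $0$ on each cell has $\gamma$-Hölder constant $O(\Delta M^\gamma)$.

**Lemma 4 (Single bump).** For $1\le\kappa<2$, both radii are $\gtrsim L^{-1}n^{-E_{\rm s}}$.

*Proof.* Take $M=\lceil n^{E_{\rm s}/(\gamma+1/2)}\rceil$, $T=(nM^{1/\kappa-1})^{1/p}$ and $\Delta=MT/(nL)\asymp M^{-\gamma}/L$. The null kernel is $\delta_0$. The alternative replaces it on one cell by $\delta_0+\Delta(U_T+O_T)$. Then $\|V\|_\kappa=1/L$ and $d(P)=\Delta/\sqrt{2M}$. The probability of observing any nonzero outcome is at most $n\Delta/(MT)=1/L$. ∎

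### B.2 Telescoping through outcome magnitudes

**Lemma 5 (Spread-out alternative).** For $1\le\kappa<2$, both radii are $\gtrsim L^{-4}n^{-E_{\rm d}}$.

*Proof.*

1. *Scales.* Take $M=\lceil n^{E_{\rm d}/\gamma}\rceil$ and
$$T_0=(n/M^\omega)^{1/p},\qquad r=T_0^{1-p}\asymp n^{-E_{\rm d}}\asymp M^{-\gamma},\qquad\Delta=r/L^4.$$
For $k\ge0$ define
$$T_k=2^kT_0,\qquad\sigma_k=MT_k/n,\qquad V_k=\sigma_kT_k^{p-1}=2^{kp}M^\vartheta,$$
$$N_k=MV_k^{-\kappa},\qquad w_k=\sigma_kN_k^{-q}.$$
Let $k_*=O(L)$ be the first index with $N_{k_*}<1$. Since $\sigma_0=rM^\vartheta$, identity (3) gives
$$\sigma_k^2N_k^{1/p}=2^{k(2-\kappa)}Mr^2\ge Mr^2,\qquad w_k\ge w_0=rM^{\vartheta(\kappa-1)}\ge r.\tag{10}$$
For $k<k_*$ we also have $w_k\le\sigma_k$.

   Because $E_{\rm d}<E_0\le\gamma$, every cell contains at most $2n/M$ records with probability $1-o(1)$. Condition on any such covariates and treatments. The priors below do not depend on them.

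   Fix a cell. For a kernel $B$, write $\mathsf P(B)=\bigotimes_iB(X_i)$, the product being over the treated records of the cell. Errors are measured in variation norm. Abbreviate $U_k=U_{T_k}$ and $O_k=O_{T_k}$.

2. *The signal as a quadratic form.* For $|\xi|\le1$ let $B_\xi=\delta_0+\Delta(U_0+\xi O_0)$, and define
$$Q_\xi(a,a')=\partial_u\partial_{u'}\mathsf P(B_\xi+ua+u'a')\big|_{u=u'=0}.$$
This form is symmetric and bilinear, and has norm at most $(2n/M)^2\|a\|\|a'\|$. Taylor's formula gives
$$\tfrac12\mathsf P(B_1)+\tfrac12\mathsf P(B_{-1})-\mathsf P(B_0)=\frac{\Delta^2}2\int_{-1}^1(1-|\xi|)\,Q_\xi(O_0,O_0)\,d\xi.\tag{11}$$
Now telescope:
$$Q_\xi(O_0,O_0)=\sum_{k<k_*}Q_\xi(O_k-O_{k+1},\,O_k+O_{k+1})+Q_\xi(O_{k_*},O_{k_*}).\tag{12}$$
By (10), the last term contributes $O(\Delta^2/\sigma_{k_*}^2)=O(L^{-8}/M)$ to (11).

   In the $k$-th summand, add and subtract $U_k+U_{k+1}$ in each argument. This writes it as a signed sum of four terms $Q_\xi(a,a')$, where
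$$a\in U_k+U_{k+1}+\{0,\ O_k-O_{k+1}\},\qquad a'\in U_k+U_{k+1}+\{0,\ O_k+O_{k+1}\}.$$
All these kernels are nonnegative away from zero. Each $a$ has mean zero, and each $a'$ has mean $0$ or $2\varphi$.

3. *Replacing derivatives by mixtures.* Let $J=\lceil L\rceil$. Markov's polynomial inequality states that $|f'(0)|\le2J^2\sup_{[0,1]}|f|$ if $\deg f\le J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[0,1]$ with $\|\pi\|\le2J^2$ and $\int f\,d\pi=f'(0)$ for these polynomials. In particular, $\pi$ has total mass zero.

   For $u,u'\in[0,1]$, consider the *auxiliary kernel of stage $k$*
$$B=B_\xi+u\sigma_ka+u'w_ka'.$$
It is a probability kernel, since its mass away from zero is $O(\Delta/T_0+M/n)=o(1)$. Both $\sigma_k\|a\|$ and $w_k\|a'\|$ are $O(M/n)$. Hence the part of $\mathsf P(B)$ of total degree $j$ in $(u,u')$ has norm at most $C^j/j!$. Since $J^4\sum_{j>J}C^j/j!=o(n^{-2})$,
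$$\sigma_kw_k\,Q_\xi(a,a')=\iint\mathsf P(B)\,\pi(du)\pi(du')+o(n^{-2}).$$
By (10), $\Delta^2/(\sigma_kw_k)\le L^{-8}N_k/M\le1$. Substituting into (11) and (12), we obtain a signed measure $\nu$ on auxiliary kernels, labeled by stage, such that
$$\tfrac12\mathsf P(B_1)+\tfrac12\mathsf P(B_{-1})-\mathsf P(B_0)=\int\mathsf P(B)\,\nu(dB)+o(1/M).\tag{13}$$
It has total mass zero, and
$$|\nu|(\text{stage }k)\lesssim L^{-4}N_k/M=L^{-4}V_k^{-\kappa}.\tag{14}$$

4. *Removing the auxiliary means.* An auxiliary kernel of stage $k$ has mean $\eta\varphi$, with $|\eta|\le\Delta+2w_k\le3w_k$. Its absolute $p$-th moment is $O(V_k)$. Put $T'=N_k^{1/p}T_k$ and replace it by
$$\tilde B=B+|\eta|U_{T'}-\eta O_{T'}.$$
This probability kernel has mean zero. Its moment is still $O(V_k)$, because $w_k(T')^{p-1}=V_k$. Moreover,
$$\|\mathsf P(\tilde B)-\mathsf P(B)\|\lesssim\frac nM\frac{w_k}{T'}=\frac1{N_k}.$$
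By (14), the replacements over all stages change the integral in (13) by $O(L^{-3}/M)$.

5. *The priors.* Write $\nu=\nu_+-\nu_-$. Both parts have the same mass $\epsilon=O(L^{-3})$. Choose kernels independently across cells with the following weights, divided by $1+\epsilon$.

   - Under the null, give $B_0$ weight one and the kernels $\tilde B$ the weights $\nu_+$.
   - Under the alternative, give each of $B_1,B_{-1}$ weight $1/2$ and the kernels $\tilde B$ the weights $\nu_-$.

   The two mixtures differ by $o(1/M)$ in each cell, and hence by $o(1)$ in total.

   Under either prior, (14) gives
$$\mathbb E\|V\|_\kappa^\kappa\lesssim(\Delta/r)^\kappa+k_*L^{-4}=o(1).$$
So Assumption 2 holds with probability $1-o(1)$. Under the null, $\tau\equiv0$. Under the alternative, $\tau$ equals $\pm\Delta\varphi$ or zero on each cell, so Assumption 1 holds. With probability $1-o(1)$ it is nonzero on at least half the cells, and then $d(P)\ge\Delta/2$. ∎

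## C Proofs of the main results

**Proof of Theorems 1 and 2.** We have $\omega\ge1/2$, with equality only at $\kappa=2$. Direct subtraction shows that $E_{\rm s}-E_{\rm d}$ has the sign of $\kappa q(p+1-\kappa)-\gamma(2-\kappa)^2$. Hence $E_*=E_0$ at $\kappa=2$, and $E_*\le E_{\rm d}<E_0$ for $\kappa<2$.

Since $1/q=2+t$, we have $E_4=2S/(1-\alpha t+S/E_0)$. Thus $0<G\le E_4$, with equality at $\kappa=2$. Also, $G\ge E_*$ is equivalent to $F_*\ge1$, and $F_*\ge F(p)$.

Lemma 3 gives the upper bounds. Lemmas 4 and 5 give the lower bounds involving $E_*$ when $\kappa<2$. The remaining lower bounds follow from (1), because every class contains the class with $\kappa=\infty$. ∎

**Proof of Proposition 1.**

1. *Scales.* Choose powers of two $K\asymp n^{E_{\rm c}/S}$ and $M\asymp K^{S/\gamma}$. The hypotheses and (2) give $KM\lesssim n^2$, and show that $K/n$ and $n/M$ grow polynomially. Put
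$$a=K^{-\alpha}/L,\qquad\varepsilon=K^{-\beta/q},\qquad T=\varepsilon^{-1/p},\qquad\mu=n\varepsilon/M.$$
The definition of $E_{\rm c}$ gives
$$M\mu^{4-\kappa}n^2K^{-2-4\alpha}\asymp1.\tag{15}$$
Since $E_{\rm c}<E_4$, the same expression with $\mu^2$ in place of $\mu^{4-\kappa}$ diverges. Hence $\mu\to0$.

2. *Priors.* Work independently in each of the $M$ cells. Let
$$f(x)=\sum_j\zeta_j\cos\{\pi(Kx-j)/2\}\,\mathbf 1\{|Kx-j|\le1\},$$
where $j/K$ runs over interior grid points of the cell and the $\zeta_j$ are independent fair signs. Let $\tilde f$ be an independent copy, and let $\xi$ be another fair sign. Let $\phi$ be a fixed smooth, nonzero, mean-zero function, rescaled to be supported in the middle half of the cell. On its support, $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Set $e=(1+af)/2$ and write $s=2A-1$.

   With probability $\varpi=\mu^\kappa/L$, the cell is a decoy. Its outcomes are then $\pm T$ with probability $M/(2n)$ each, and zero otherwise. In any other cell, an outcome has magnitude $T$ with probability $\varepsilon$, and is zero otherwise. The sign of a nonzero outcome has mean $\xi\phi\tilde f$ under the null and $\xi\phi(f-as)$ under the alternative.

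   We have $\varepsilon T=K^{-\beta}$, so Assumption 1 holds once $\phi$ is multiplied by a small constant. Also $V=1/\mu$ on decoys and $V=1$ elsewhere, so $\|V\|_\kappa^\kappa\le1+o_P(1)$. The null effect is zero. The alternative effect is $-2aK^{-\beta}\xi\phi$ outside decoys, so $d(P)\gtrsim K^{-S}/L$ with probability $1-o(1)$.

3. *Sign likelihoods.* Link two records of the same cell if they are within distance $2/K$. With probability $1-o(1)$, every cell has at most $2n/M$ records and every connected component has at most $C$ records. The latter claim fails with probability $O(n(n/K)^C)$, which vanishes for large $C$. Condition on such covariates.

   In one cell, let $\mathcal A$ be the set of records with nonzero outcomes, and let $y_i$ be their signs. Given $\mathcal A$, the density of all treatment and outcome signs in an ordinary alternative cell, relative to fair signs, is
$$p_1=\mathbb E\prod_i\{1+as_if(X_i)\}\prod_{i\in\mathcal A}\{1+y_i\xi\phi(X_i)(f(X_i)-as_i)\}.$$
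The null density $p_0$ has $\tilde f(X_i)$ in place of $f(X_i)-as_i$. The decoy density $p_{\rm dec}$ omits the second product.

   Given $\xi$, these expressions factor over components. Isolated records contribute one, and components disjoint from $\mathcal A$ contribute a common factor. If $\mathcal A$ has at most one nonisolated record, averaging over $\xi$ gives $p_1=p_0$.

   Otherwise, remove the common factor. What remains of $p_1$ and $p_0$ are polynomials in $a$ whose absolute coefficients sum to at most $C^{|\mathcal A|}$. They agree at $a=0$. They are even, as the substitution $(f,\tilde f,\xi)\mapsto-(f,\tilde f,\xi)$ shows. What remains of $p_{\rm dec}$ is at least $C^{-|\mathcal A|}$. After enlarging $C$,
$$|p_1-p_0|\le C^{|\mathcal A|}a^2p_{\rm dec}.$$

4. *Divergence.* Let $n'$ count the nonisolated records in the cell. Bound the null mixture below by its decoy part, which gives $\mathcal A$ probability $\gtrsim\varpi(M/n)^{|\mathcal A|}$. An ordinary cell gives it probability at most $(\mu M/n)^{|\mathcal A|}$. Summing over sets with at least two nonisolated records, the chi-square divergence in the cell is
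$$\lesssim\frac{a^4}\varpi\sum_{\mathcal A}(C\mu^2M/n)^{|\mathcal A|}\lesssim\frac{a^4}\varpi\,(n'\mu^2M/n)^2.$$
The number of linked pairs has mean of order $n^2/(KM)\gtrsim1$, and variance at most a constant times its mean. Thus $\mathbb E(n')^2\lesssim n^4/(KM)^2$. By (15), the sum of the divergences over cells has expectation, on the good event,
$$\lesssim LM\mu^{4-\kappa}a^4n^2/K^2\asymp L^{-3}.$$
The cells are conditionally independent, so the total variation distance between the mixtures tends to zero. ∎

## References

[S] The source paper, on minimax separation rates for testing conditional mean treatment-effect homogeneity under finite conditional outcome moments. Manuscript.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

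Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Chan, S., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2008). Nonparametric tests for treatment effect heterogeneity. *Rev. Econ. Statist.* 90.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Ingster, Yu. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

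Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
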